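\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\epsilon}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cost}{Cost}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Adversarial Consistency and the Topology of the Adversarial Bayes Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For data with densities, adversarial training with a convex loss is consistent exactly when the adversarial Bayes classifier is unique up to degeneracy. We ask whether consistency can survive a change in topology. Let the class prior, the attack radius or the densities vary continuously, and suppose that two components merge in the region where one class can be successfully attacked. For Euclidean attacks and positive continuous densities, every such merge forces convex losses to be inconsistent if and only if the dimension is at most three. At small radii, merges force inconsistency in every dimension. For non-degenerate merges in dimension $n+1\geq4$ we find the sharp threshold: consistency can survive when the ratio of the class densities across the merge exceeds $\big(\Gamma(1+\frac1n)\Gamma(1-\frac2n)/\Gamma(1-\frac1n)\big)^n$, and cannot survive below this value. The proofs use a blow-up that turns the adversarial risk into a Monge--Amp\`ere energy.
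\end{abstract}

\section{Introduction}

A classifier that is accurate on clean data can often be defeated by a small, deliberately chosen change to its input. The standard defense, adversarial training, minimizes the worst value of a convex loss over all permitted changes. This objective stands in for the worst-case classification error, and the substitution can fail: no convex loss is consistent for every distribution \cite{Meunier}. Frank \cite{Frank} identified when it fails. For data with densities, consistency holds exactly when the optimal robust classifier, called the \emph{adversarial Bayes classifier}, is unique up to degeneracy.

This criterion concerns one distribution and one attack radius, and it is hard to check beyond dimension one. In practice one moves through a family of problems, for instance by raising the radius or reweighting a class. The optimal classifier changes shape along the way. Can its topology change while the loss stays consistent?

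To make the question precise we follow the \emph{error region}, the set on which a point of class $-1$ can be successfully attacked. Without an adversary, this region is a superlevel set of the conditional probability of class $+1$. Its components appear at local maxima and merge at saddle points, and convex losses remain consistent throughout. With an adversary, a new component contains a ball of definite size, so its appearance is a jump, and a jump signals non-uniqueness. Merges are more delicate, because two sets can approach, touch and overlap with no jump at all. We show that optimality forbids this in dimensions one, two and three, and permits it from dimension four on.

\paragraph{Our Contributions:} We prove that merges always force inconsistency if and only if the dimension is at most three. In those dimensions, the number of components of a bounded error region is conserved along any path of consistent problems. One can therefore certify that a path contains an inconsistent problem by looking only at its ends. In higher dimensions we show that merges still force inconsistency at small radii, and we compute the density ratio at which a non-degenerate merge stops doing so.

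\paragraph{Paper Outline:} Sections~\ref{sec:related} and~\ref{sec:background} cover earlier work and notation, and Section~\ref{sec:main} contains the statements and examples. Section~\ref{sec:prelim} reduces a consistent merge to an inequality for two convex functions. Section~\ref{sec:force} analyzes that inequality, and Section~\ref{sec:survive} constructs consistent merges. The blow-up argument and one computation are deferred to Appendices~\ref{app:blowup} and~\ref{app:radial}.

\section{Related Works}\label{sec:related}

The losses that are adversarially consistent for all distributions were characterized in \cite{FNW}. Our starting point is the distribution-dependent criterion of \cite{Frank}, which \cite{FrankBounds} makes quantitative. The closest earlier work on topology is \cite{FrankUnique}. It introduces uniqueness up to degeneracy and shows that, in one dimension and under mild assumptions, the number of components of the adversarial Bayes classifier does not grow with the radius. In higher dimensions, \cite{BGM} studies the lattice of minimizers and their regularity, and \cite{MM,MMS} bound their Hausdorff distance to the Bayes classifier. These results do not say what happens when two components meet.

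Several of our tools are borrowed. The reduced problem in Section~\ref{sec:prelim} and the use of couplings to certify optimality come from \cite{BCM,PJ}. Garc\'ia Trillos and Murray \cite{GM} derive a first-order condition for smooth optimal boundaries and certify optimality by transport along normals. Our Monge--Amp\`ere equation is a blow-up of that condition, obtained here without any smoothness, and Section~\ref{sec:survive} uses a certificate of a similar kind. The dilation argument at the end of Section~\ref{sec:force} appears in \cite{MMS}. The radial functions in Appendix~\ref{app:radial} are the extremals of the sharp Alexandrov estimates of Jin, Tu and Xiong \cite{JTX}, where the same quotient of Gamma functions occurs. The logarithmic cutoff in Lemma~\ref{lem:log} adapts a classical device of potential theory. Finally, the jump at the birth of a component parallels the flat zones that total variation denoising creates at extrema \cite{Jalalzai}.

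\section{Notation and Background}\label{sec:background}

\subsection{Adversarial Risks}

The classes $-1$ and $+1$ are described by finite measures $\PP_0$ and $\PP_1$ on $\R^d$. A common normalization is irrelevant, so changing the class prior amounts to multiplying $\PP_1$ by a constant. The following two assumptions hold throughout.

\begin{assumption}
The measures $\PP_0,\PP_1$ have continuous, strictly positive densities $p_0,p_1$. Attacks have Euclidean length at most $\e>0$.
\end{assumption}

\begin{assumption}
The loss $\phi:\R\to\R$ is convex and non-increasing, tends to $0$ at $+\infty$, and is differentiable at $0$ with $\phi'(0)<0$.
\end{assumption}

The hinge, logistic and exponential losses all qualify. We write $B_r(x)$ for an open ball, $B_r=B_r(0)$, $|F|$ for Lebesgue measure, and $\omega_n$ for the volume of the unit ball in $\R^n$. With $A^\e=A+\ov{B_\e}$, the adversarial risks of a Borel set $A$ and a Borel function $f$ are
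\[
R^\e(A)=\PP_1\big((A^C)^\e\big)+\PP_0(A^\e),\qquad
R_\phi^\e(f)=\int\sup_{\ov{B_\e(x)}}\phi(f)\,d\PP_1(x)+\int\sup_{\ov{B_\e(x)}}\phi(-f)\,d\PP_0(x).
\]
For $s>0$ the set $\{\dist(\cdot,A)=s\}$ has no Lebesgue density points and is therefore null. We use this without comment to pass between open and closed neighborhoods.

\subsection{Consistency and Uniqueness}

An \emph{adversarial Bayes classifier} is a minimizer of $R^\e$. Minimizers exist \cite[Theorem~1]{FNW}, and the union of two minimizers is a minimizer \cite{BGM,FrankUnique}. The minimizer is \emph{unique up to degeneracy} if, for any two minimizers $A_1,A_2$, every Borel set between $A_1\cap A_2$ and $A_1\cup A_2$ is a minimizer. We call $\phi$ \emph{consistent} for $(p_0,p_1,\e)$ if $R^\e(\{f_k>0\})\to\min R^\e$ whenever $R^\e_\phi(f_k)\to\inf R^\e_\phi$.

\begin{theorem}[{\cite[Theorem~2]{Frank}, \cite[Theorem~3.4]{FrankUnique}}]\label{thm:frank}
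The following are equivalent: $\phi$ is consistent; the adversarial Bayes classifier is unique up to degeneracy; $\PP_0(A^\e)$ has the same value for all adversarial Bayes classifiers $A$.
\end{theorem}

\subsection{Convex Functions}

For $w:\R^n\to\R$ let $w^*(X)=\sup_Y(X\cdot Y-w(Y))$. If $w$ is convex, $\partial w$ denotes its subdifferential, and $F\mapsto|\partial w(F)|$ is its Monge--Amp\`ere measure. This measure is weakly continuous under locally uniform convergence, and its absolutely continuous part has density $\det D^2w$, where $D^2w$ is the almost everywhere defined Hessian. We also use the J\"orgens--Calabi--Pogorelov theorem, in Caffarelli's version for weak solutions \cite{CL,Figalli}.

\begin{theorem}\label{thm:JCP}
A convex function $w:\R^n\to\R$ whose Monge--Amp\`ere measure is a positive constant multiple of Lebesgue measure is a quadratic polynomial.
\end{theorem}

\section{Main Results}\label{sec:main}

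We attach two closed sets to a classifier. They record where class $-1$ is lost and where class $+1$ is safe.

\begin{definition}
The \emph{error region} of $A$ is $E(A)=\ov{A^\e}$. The \emph{core} $U(A)$ is the support of the restriction of $\PP_1$ to $\{x:\ov{B_\e(x)}\subset A\}$. An error region or core of the problem $(p_0,p_1,\e)$ is that of one of its adversarial Bayes classifiers.
\end{definition}

Uniqueness up to degeneracy means precisely that there is one error region (Lemma~\ref{lem:reduce}). Exchanging the labels gives corresponding versions of all our results for the other class.

\begin{definition}\label{def:merge}
A \emph{path} is a family of problems $(p_0^t,p_1^t,\e_t)$, indexed by an interval and continuous in $L^1\times L^1\times(0,\infty)$. It has a \emph{merge} at $t_0$ inside a closed ball $B$ if there are points $a,b$ and sequences $s_k,t_k\to t_0$ such that
\begin{itemize}
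\item for some error region $E$ at $s_k$, a connected subset of $E\cap B$ contains $a$ and $b$;
\item $a$ and $b$ lie in different components of some error region at $t_k$.
\end{itemize}
\end{definition}

The definition does not depend on the direction of the path, so it also covers splitting. The ball only excludes connections that escape to infinity.

\begin{theorem}\label{thm:main}
\begin{enumerate}[A)]
\item If $d\leq3$ and a path has a merge at $t_0$, then $\phi$ is not consistent at $t_0$.
\item The same holds in every dimension if $\e_{t_0}\leq\e_*$. Here $\e_*>0$ depends only on $d$ and on the moduli of continuity of $\log p_0^{t_0}$ and $\log p_1^{t_0}$ on the unit neighborhood of $B$. In particular, it does not depend on the class prior.
\item For every $d\geq4$ and $\e>0$ there is a path, along which only the class prior varies, that has a merge although $\phi$ is consistent at each of its points.
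\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:count}
Let $d\leq3$, and suppose that all error regions along a path lie in a fixed ball. If $\phi$ is consistent along the whole path, then the number of components of the error region is constant.
\end{corollary}

The boundedness assumption holds if $p_1(x)<p_0(x+2\e x/|x|)$ outside a fixed ball (Lemma~\ref{lem:reduce}). Here are two examples.

\begin{itemize}
\item Let $d\leq3$, let class $-1$ be a standard Gaussian, and let class $+1$ be a finite mixture of Gaussians with covariances $\prec I$. Take two choices of prior and radius whose error regions have different numbers of components. Then every curve between them in the plane of priors and radii passes through a problem for which $\phi$ is inconsistent.
\item For centered Gaussians on the line with different variances and equal priors, $\phi$ is consistent at every radius \cite[Section~4]{Frank}. Let $+1$ be the narrower class. The error region is empty when its prior is so small that $p_1<p_0$ everywhere, and non-empty when its prior is large. So at every radius, some prior makes $\phi$ inconsistent.
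\end{itemize}

In dimension four and above, the outcome of a merge is governed by the densities near the point of contact.

\begin{definition}
Two points of a closed set $U$ are in the same \emph{cluster} if they are joined by a finite chain in $U$ with steps shorter than $4\e$. A \emph{pinch} is a pair $x_+,x_-$ from different clusters with $|x_+-x_-|=4\e$. Its \emph{center} is $y=(x_++x_-)/2$, and its \emph{contrasts} are
\[
\Lambda_\pm=p_1(x_\pm)/p_0(y).
\]
The pinch is \emph{simple} if $\dist(2x_\pm-y,U)<2\e$ for both signs.
\end{definition}

The set $U$ always avoids $B_{2\e}(y)$. If the pinch is not simple, then $U$ is squeezed between two tangent balls at $x_+$ or $x_-$. Hence a pinch is simple whenever $U$ has positive upper Lebesgue density at both points. For $n\geq3$ set
\begin{equation}\label{eq:Cn}
C_n=\int_0^\infty(1+r^n)^{\frac1n-1}dr=\int_1^\infty(v^n-1)^{\frac1n-1}dv=\frac{\Gamma(1+\frac1n)\,\Gamma(1-\frac2n)}{\Gamma(1-\frac1n)}.
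\end{equation}
The integrals are related by $v^n=1+r^n$, and $C_n>\int_0^\infty(1+r^n)^{-1/n-1}dr=1$.

\begin{theorem}\label{thm:sharp}
Let $d=n+1\geq4$.
\begin{enumerate}[A)]
\item If $\phi$ is consistent at a merge inside $B$, then the core has a pinch centered in $B$. Every simple pinch of a core satisfies
\begin{equation}\label{eq:threshold}
\tfrac12\big(\Lambda_+^{-1/n}+\Lambda_-^{-1/n}\big)\leq 1/C_n,
\end{equation}
and therefore $\max(\Lambda_+,\Lambda_-)\geq C_n^n$.
\item For every $\Lambda>C_n^n$, the path in Theorem~\ref{thm:main}C can be chosen so that the core at the merge has exactly one pinch, which is simple and has $\Lambda_+=\Lambda_-=\Lambda$.
\end{enumerate}
\end{theorem}

The threshold $C_n^n$ is about $5.51$ for $d=4$ and $2.95$ for $d=5$, and it tends to $1$ as $d\to\infty$. For $d=2,3$ the integrals in \eqref{eq:Cn} diverge, in agreement with Theorem~\ref{thm:main}A.

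\section{Preliminary Results}\label{sec:prelim}

\subsection{A Reduced Problem}

For a closed set $U$ define
\[
N(U)=\{y:\dist(y,U)<2\e\},\qquad J(U)=\PP_0(N(U))-\PP_1(U).
\]

\begin{lemma}\label{lem:reduce}
\begin{enumerate}[1)]
\item If $A$ is an adversarial Bayes classifier, then $U(A)$ minimizes $J$ and $E(A)=\ov{N(U(A))}$. If $U$ minimizes $J$, then $\ov{N(U)}$ is an error region.
\item The loss $\phi$ is consistent iff there is only one error region. In that case the core is unique and is contained in every minimizer of $J$.
\item If $p_1(x)<p_0(x+2\e x/|x|)$ for $|x|>r$, then every core lies in $\ov{B_r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Borel $A$ we have $N(U(A))\subset E(A)$, so
\[
R^\e(A)\geq\PP_1(\R^d)-\PP_1(U(A))+\PP_0(E(A))\geq\PP_1(\R^d)+J(U(A)).
\]
For closed $U$ we have $R^\e(U^\e)\leq\PP_1(\R^d)+J(U)$ and $E(U^\e)=\ov{N(U)}$. Thus $\min R^\e=\PP_1(\R^d)+\min J$, and $E(A)\setminus N(U(A))$ is null when $A$ is optimal. Since $E(A)$ is a closed union of balls of radius $\e$, it is the closure of each of its subsets of full measure. This proves 1).

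If $A_1,A_2$ are optimal, then $E(A_1)\cup E(A_2)=E(A_1\cup A_2)$ is an error region. So all error regions have the same $\PP_0$-measure iff they coincide, and Theorem~\ref{thm:frank} gives the first claim in 2). Now suppose they coincide, and let $U$ be a core and $U'$ a minimizer. Then $\PP_0(N(U\cup U'))=\PP_0(N(U'))$, and minimality of $U'$ gives $\PP_1(U\setminus U')=0$. By the definition of $U$ as a support, $U\subset U'$.

For 3), let $U$ be a core and $U'=U\cap\ov{B_r}$. The map $x\mapsto x+2\e x/|x|$ is injective, has Jacobian at least $1$, and sends $U\setminus U'$ into $\ov{N(U)}\setminus N(U')$. Hence $J(U')<J(U)$ unless $U\setminus U'$ is null, in which case it is empty.
\end{proof}

\subsection{From Merges to Pinches}

We say that closed sets $U_k$ converge to $U$ if their distance functions converge locally uniformly, with $\dist(\cdot,\emptyset)=\infty$. Every sequence has a convergent subsequence. The limit $U$ contains all accumulation points of sequences $x_k\in U_k$, and each point of $U$ is the limit of such a sequence.

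\begin{lemma}\label{lem:limit}
Along a path, let $t_k\to t_0$ and let $U_k$ minimize $J_{t_k}$. If $U_k\to U$, then $U$ minimizes $J_{t_0}$.
\end{lemma}

\begin{proof}
A point outside $U$ is eventually outside $U_k$, and a point of $N(U)$ is eventually in $N(U_k)$, taken with radius $2\e_{t_k}$. Fatou's lemma and the $L^1$ convergence of the densities give
$J_{t_0}(U)\leq\liminf J_{t_k}(U_k)\leq\lim J_{t_k}(U')=J_{t_0}(U')$ for every closed $U'$.
\end{proof}

\begin{proposition}\label{prop:merge}
If a path has a merge at $t_0$ inside $B$ and $\phi$ is consistent at $t_0$, then the core at $t_0$ has a pinch centered in $B$.
\end{proposition}

\begin{proof}
Let $U$ and $E=\ov{N(U)}$ be the core and the error region at $t_0$, and write $\e=\e_{t_0}$. By Lemmas~\ref{lem:reduce} and~\ref{lem:limit}, every limit $U'$ of cores at parameters tending to $t_0$ satisfies $U\subset U'$ and $\ov{N(U')}=E$. In particular, a Hausdorff limit of the closures of the connected sets in Definition~\ref{def:merge} is a connected subset of $E\cap B$ containing $a$ and $b$.

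Suppose that no pinch is centered in $B$. The clusters $U_*$ of $U$ are closed and at least $4\e$ apart. So the sets $\ov{N(U_*)}$ form a locally finite closed cover of $E$, and two of them meet only at centers of pinches. It follows that $a,b\in\ov{N(U_*)}$ for a single cluster $U_*$, and that $E$ coincides with $\ov{N(U_*)}$ near $a$ and $b$.

Let $U_k$ be the cores at $t_k$ whose error regions separate $a$ from $b$. Choose $a_k,b_k\in U_k$ within $2\e_{t_k}$ of $a,b$. Along a subsequence, $U_k\to U'$, $a_k\to a'$ and $b_k\to b'$. The ball $B_{2\e}(a')$ lies in $E$ and has $a$ in its closure, so it meets $N(U_*)$. Hence $\dist(a',U_*)<4\e$, and likewise for $b'$. Thus $a'$ and $b'$ are joined by a finite chain in $U'$ with steps shorter than $4\e$. Approximating this chain in $U_k$ puts $a$ and $b$ in one component of $\ov{N(U_k)}$ for large $k$, a contradiction.
\end{proof}

\subsection{The Blow-up at a Pinch}

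Let $w$ be a convex function on $\R^n$ that is comparable to $|Y|^2$. For a continuous, compactly supported $\psi\geq0$, set
\[
w^\psi=(w^*-\psi)^*,\qquad \Cost(w,\psi)=\int_{\R^n}\big[w^\psi-w-\psi(\nabla w)\big]\,dY.
\]
Then $w^\psi\geq\max(w,\psi(0))$. Moreover, $w^\psi$ is the maximum of $w$ and a function of linear growth, so the integrand vanishes outside a ball.

\begin{theorem}\label{thm:blowup}
Let $d=n+1\geq2$. Suppose that a minimizer of $J$ has a pinch, and put $\kappa_\pm=\Lambda_\pm^{-1/n}$. There are convex functions $w_\pm:\R^n\to\R$ with the following properties.
\begin{enumerate}[I)]
\item $w_++w_-\leq|Y|^2$ and $w_\pm\geq\beta_n\kappa_\pm^n|Y|^2$, where $\beta_n>0$ depends only on $n$.
\item $|\partial w_\pm(F)|\geq\kappa_\pm^n|F|$ for every compact $F$.
\item For all continuous, compactly supported $\psi_\pm\geq0$,
\begin{equation}\label{eq:stable}
\int\big(w_+^{\psi_+}+w_-^{\psi_-}-|Y|^2\big)_+dY\leq\Cost(w_+,\psi_+)+\Cost(w_-,\psi_-).
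\end{equation}
\item If the pinch is simple, then $w_\pm$ are quadratic forms with $\det D^2w_\pm=\kappa_\pm^n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:blowup}. After a parabolic rescaling, the gap between the two touching parts of $N(U)$ has thickness $|Y|^2-w_+-w_-$. The right side of \eqref{eq:stable} bounds the net price of enlarging the two clusters by $\psi_\pm$, if each is charged separately for the points of class $-1$ that it reaches. A point reached by both clusters is lost only once, and the left side is the resulting saving.

\section{Merges Force Inconsistency}\label{sec:force}

By Proposition~\ref{prop:merge}, it suffices to rule out pinches, which we do by violating \eqref{eq:stable}. Any $\psi_+$ with $\psi_+(0)=1$ produces a fixed saving, and the cost behaves like a Dirichlet energy on $\R^n$. For $n\leq2$ that energy can be made arbitrarily small. For $n\geq3$ we must compare the two sides exactly.

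\begin{lemma}\label{lem:log}
Let $n\in\{1,2\}$, and let $w$ be convex with $\beta|Y|^2\leq w\leq|Y|^2$ for some $\beta>0$. There are functions $\psi$ with $\psi(0)=1$ for which $\Cost(w,\psi)$ is arbitrarily small.
\end{lemma}

\begin{proof}
Let $\Omega_s$ be the set of $Y$ for which some $X\in\partial w(Y)$ has $w^*(X)\leq s$. For $X\in\partial w(Y)$, the identity $X\cdot Y=w(Y)+w^*(X)$ and the bound $w^*\geq|X|^2/4$ give $\beta|Y|\leq|X|\leq4|Y|$. Hence $\beta^2|Y|^2/4\leq w^*(X)\leq4|Y|^2$, and
\[
\ov{B_{\sqrt s/2}}\subset\Omega_s\subset\ov{B_{2\sqrt s/\beta}}.
\]
In particular, $2\Omega_{s/L}\subset\Omega_s$ for $L=64/\beta^2$. The set $\Omega_s$ is also star-shaped about $0$. Indeed, if $X\in\partial w(Y)$ and $X'\in\partial w(\theta Y)$ with $0\leq\theta<1$, then $Y\cdot(X-X')\geq0$ by monotonicity, so $w^*(X)\geq w^*(X')+\theta Y\cdot(X-X')\geq w^*(X')$.

Fix $\delta\in(0,1)$. Choose a compactly supported $C^1$ function $f$ on $[0,\infty)$ with $f=1$ on $[0,1]$ and $0\leq-f'(s)\leq\delta/s$. Put $\psi=f(w^*)$. Let $\tilde X=\tilde X(Y)$ maximize $X\cdot Y-w^*(X)+\psi(X)$, so that $\tilde X=\nabla w^\psi(Y)$ almost everywhere. Then $w^\psi(Y)-w(Y)\leq\psi(\tilde X)$, and the layer-cake formula gives
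\[
\Cost(w,\psi)\leq\int_1^\infty|f'(s)|\,\Big(\big|\{Y:w^*(\tilde X)\leq s\}\big|-|\Omega_s|\Big)\,ds.
\]
Write $s'=w^*(\tilde X)$. Taking directional derivatives at the maximizer shows that
\[
Y\in(1+|f'(s')|)\,\partial w^*(\tilde X)\subset(1+|f'(s')|)\,\Omega_{s'}.
\]
If $s'\leq s/L$, this gives $Y\in\Omega_s$. If $s/L<s'\leq s$, it gives $Y\in(1+L\delta/s)\Omega_s$. Therefore
\[
\Cost(w,\psi)\leq\int_1^\infty|f'(s)|\big[(1+L\delta/s)^n-1\big]|\Omega_s|\,ds\leq C\delta\int_1^\infty|f'(s)|\,s^{n/2-1}ds\leq C\delta,
\]
where $C$ depends only on $\beta$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $n\geq3$. If positive definite quadratic forms $w_\pm$ with $\det D^2w_\pm=\kappa_\pm^n$ satisfy \eqref{eq:stable} for all $\psi_\pm$, then $C_n(\kappa_++\kappa_-)\leq2$.
\end{lemma}

This computation is carried out in Appendix~\ref{app:radial}.

\begin{proposition}\label{prop:pinch}
Suppose that a minimizer $U$ of $J$ has a pinch. Then $d\geq4$, and $\max(\Lambda_+,\Lambda_-)\geq\Lambda_0$ for a constant $\Lambda_0=\Lambda_0(d)>1$. If the pinch is simple, then \eqref{eq:threshold} holds.
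\end{proposition}

\begin{proof}
For $d=1$, adding the interval between $x_-$ and $x_+$ to $U$ increases $\PP_1(U)$ and adds only the center to $N(U)$. This contradicts minimality. For $d=2,3$, apply \eqref{eq:stable} with $\psi_-=0$ and with $\psi_+$ from Lemma~\ref{lem:log}. The left side is at least $\int(1-|Y|^2)_+dY$, while the right side is arbitrarily small. So $d\geq4$. Theorem~\ref{thm:blowup} and Lemma~\ref{lem:quad} give \eqref{eq:threshold} for simple pinches.

If no $\Lambda_0$ exists, there are problems in dimension $d$ with pinches satisfying $\max(\Lambda_+,\Lambda_-)<1+1/k$. By I), a subsequence of the corresponding pairs $w_\pm^k$ converges locally uniformly to convex functions $w_\pm$ comparable to $|Y|^2$. The conjugates converge locally uniformly, and the gradients converge almost everywhere. For fixed $\psi_\pm$, the integrands in \eqref{eq:stable} are uniformly bounded and vanish outside a fixed ball. So \eqref{eq:stable} holds in the limit.

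By II) and weak continuity, $\det D^2w_\pm\geq1$ almost everywhere. The arithmetic-geometric mean inequality then gives $\Delta w_\pm\geq n$ as distributions. The function $w_++w_--|Y|^2$ is thus subharmonic, non-positive and zero at the origin, so it vanishes identically. Hence $\Delta w_\pm=n$, the functions $w_\pm$ are smooth, and equality of the two means forces $w_\pm=|Y|^2/2$. Lemma~\ref{lem:quad} now gives $C_n\leq1$, which is false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}A,B and Theorem~\ref{thm:sharp}A]
Theorems~\ref{thm:main}A and~\ref{thm:sharp}A follow from Propositions~\ref{prop:merge} and~\ref{prop:pinch}. For Theorem~\ref{thm:main}B, let $d\geq4$. Choose $r\geq1$ and $\delta>0$ with $e^{2\delta}(1+1/r)^d<\Lambda_0$. Choose $\e_*$ so that both log-densities oscillate by at most $\delta$ on every ball of radius $2\e_*(r+1)\leq1$ centered in $B$.

Suppose that $\e\leq\e_*$ and that the core $U$ has a pinch centered in $B$. Translate and rescale so that the center is $0$ and $2\e=1$. Comparing $U$ with $U\cup\ov{B_r}$ gives
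\[
\PP_1(B_r\setminus U)\leq\PP_0(B_{r+1}\setminus N(U)).
\]
The map $y\mapsto ry/(r+1)$ moves points of $B_{r+1}$ by less than $1$, so it sends $B_{r+1}\setminus N(U)$ into $B_r\setminus U$. The latter set contains $B_1$ and so has positive volume. Hence $\inf_{B_{r+1}}p_1\leq(1+1/r)^d\sup_{B_{r+1}}p_0$. It follows that $\Lambda_\pm<\Lambda_0$, contrary to Proposition~\ref{prop:pinch}. Proposition~\ref{prop:merge} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Let $t_k\to t_0$. Along a subsequence, the cores $U_k$ converge to a minimizer $U'$ of $J_{t_0}$, and $\ov{N(U')}$ is the error region at $t_0$. By boundedness, either $U'$ and all but finitely many $U_k$ are empty, or the convergence is in Hausdorff distance. By Proposition~\ref{prop:pinch}, the finitely many clusters of $U'$ are more than $4\e_{t_0}$ apart. Each has a finite $\e_{t_0}$-net that is connected by steps shorter than $4\e_{t_0}$. These strict inequalities persist, so for large $k$ the set $U_k$ has the same number of clusters, and they are more than $4\e_{t_k}$ apart. Each cluster then gives exactly one component of the error region. The number of components is thus locally constant along the path.
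\end{proof}

\section{Consistency Can Survive a Merge in Dimension Four and Above}\label{sec:survive}

We now prove Theorems~\ref{thm:main}C and~\ref{thm:sharp}B. We first build nested sets $V_c$, shaped like a wall that thins until a hole opens. The inequality $\Lambda>C_n^n$ is what keeps these sets nested as the hole grows. We then choose densities for which the complements of the walls are the error regions at successive priors.

By scaling, take $2\e=1$. Write points as $(\xi,z)\in\R^n\times\R$ and let $\kappa=\Lambda^{-1/n}$, so that $\kappa C_n<1$. Set
\[
m(q)=q-\tfrac{1-\kappa}{2}\tanh(2q),\qquad\tau(\sigma)=\sigma/\sqrt{1-\sigma^2}.
\]
The function $m$ is an increasing diffeomorphism of $[0,\infty)$, with $m'(0)=\kappa$ and $0<q-m(q)<1/2$ for $q>0$. For $c\leq1/4$ and $r\geq c_+=\max(c,0)$, define
\[
q_c(r)=(r^n-c_+^n)^{1/n},\qquad \sigma_c(r)=r-m(q_c(r))\in[0,\tfrac34],\qquad g_c(r)=(-c)_++\int_{c_+}^r\tau(\sigma_c(s))\,ds.
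\]
The function $g_c(r)$ is jointly continuous, and it is $C^1$ where $c\neq0$ and $r>c_+$.

\begin{lemma}\label{lem:nested}
There is $c_0\in(0,1/4)$ such that $\partial_cg_c(r)<0$ whenever $c\leq c_0$, $c\neq0$ and $r>c_+$.
\end{lemma}

\begin{proof}
For $c<0$ the derivative is $-1$. For $c>0$, differentiating and substituting $s=cv$ gives
\[
\frac{\partial_cg_c(r)}{c}\leq-1+\int_1^\infty\tau'(\sigma_c(cv))\,m'(q_c(cv))\,(v^n-1)^{\frac1n-1}dv.
\]
The right side does not depend on $r$. By dominated convergence it tends to $-1+\kappa C_n<0$ as $c\downarrow0$.
\end{proof}

\paragraph{Two families of surfaces.} For $c\leq c_0$ let
\[
V_c=\{|\xi|\geq c_+,\ |z|\leq g_c(|\xi|)\},\qquad U_c=\{x:\dist(x,V_c)\geq1\}=\{|z|\geq u_c(|\xi|)\},
\]
where
\begin{equation}\label{eq:u}
u_c(\alpha)=\max\big\{g_c(r)+\sqrt{1-(r-\alpha)^2}\ :\ r\geq c_+,\ |r-\alpha|\leq1\big\}.
\end{equation}
The $r$-derivative of the expression in \eqref{eq:u} is $\tau(\sigma_c(r))-\tau(r-\alpha)$, which has the sign of $\alpha-m(q_c(r))$. So the unique maximizer is given by
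\begin{equation}\label{eq:partner}
\alpha=m(q_c(r)).
\end{equation}
By Lemma~\ref{lem:nested}, $g_c$ and $u_c$ are strictly decreasing in $c$. Both are continuous and tend to $\infty$ as $c\to-\infty$. The surfaces $\partial V_c$ with $c<c_0$ therefore partition $V_{c_0}^C$, and the surfaces $\partial U_c$ with $c\leq c_0$ partition $U_{c_0}$. The label of the surface through a point of $U_{c_0}$ depends continuously on that point. For $y\notin V_{c_0}$ let $c(y)$ be the label with $y\in\partial V_{c(y)}$, and put $c(y)=c_0$ on $V_{c_0}$.

For a unit vector $\theta$, and for $\alpha>0$ and $r$ related by \eqref{eq:partner}, define
\[
M\big(\alpha\theta,\pm u_c(\alpha)\big)=\big(r\theta,\pm g_c(r)\big).
\]
The map $M$ moves each point by exactly $1$. Up to null sets, it maps $U_c$ bijectively onto $V_c^C$ for every $c\leq c_0$. The volume elements on the two sides are $\alpha^{n-1}|\partial_cu_c(\alpha)|\,d\alpha\,dc\,d\theta$ and $r^{n-1}|\partial_cg_c(r)|\,dr\,dc\,d\theta$. The envelope theorem applied to \eqref{eq:u} gives $\partial_cu_c(\alpha)=\partial_cg_c(r)$ for $c\neq0$. Also $r^{n-1}dr=q^{n-1}dq$ at fixed $c$. The Jacobian of $M$ is therefore
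\[
j(\alpha)=\frac{q^{n-1}}{m(q)^{n-1}m'(q)},\qquad q=m^{-1}(\alpha).
\]
This extends to a continuous positive function with $j(0)=\kappa^{-n}=\Lambda$.

\paragraph{The densities.} Let $p_0$ be the standard Gaussian density, let $\chi(c)=1-c/c_0$, and set
\begin{equation}\label{eq:p1}
p_1(x)=\chi(c)\,p_0(Mx)\,j(|\xi|)+\frac1{8\omega_d}\,\PP_0\big(B_1(x)\cap V_{c_0/2}\big).
\end{equation}
Here $c$ is the label with $x=(\xi,z)\in\partial U_c$, and the first term is zero outside $U_{c_0}$. Because $p_0$ is radial, that term extends continuously to the axis $\xi=0$. It vanishes on $\partial U_{c_0}$ and is positive on $U_{c_0/2}$. The second term is continuous and is positive exactly off $U_{c_0/2}$. So $p_1$ is continuous and strictly positive.

Transport the first term of \eqref{eq:p1} by $M$. Couple the second term to $\PP_0$ by the density $(8\omega_d)^{-1}\mathbf 1_{|x-y|<1}\mathbf 1_{V_{c_0/2}}(y)p_0(y)$. This produces a coupling, supported on $\{|x-y|\leq1\}$, between $\PP_1$ and $\ell\,\PP_0$, where
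\[
\ell(y)=\chi(c(y))+\tfrac18\mathbf 1_{V_{c_0/2}}(y).
\]
Since $c(y)\geq-|y|$, the measure $\PP_1$ is finite.

\begin{proof}[Proof of Theorems~\ref{thm:main}C and~\ref{thm:sharp}B]
Consider the path $(p_0,tp_1,\e)$ for $t\in[1/2,3/2]$. Let $c_t=c_0(1-1/t)\in[-c_0,c_0/3]$, so that $t\chi(c_t)=1$. On $V_{c_0/2}$ we have $t\ell\leq15/16$. Hence $\{t\ell>1\}=V_{c_t}^C$, and $\{t\ell=1\}$ is null. The coupling gives $\PP_1(U)\leq\int_{N(U)}\ell\,d\PP_0$ for every closed $U$, so
\begin{equation}\label{eq:certificate}
J_t(U)\geq\int_{N(U)}(1-t\ell)\,d\PP_0\geq\int_{V_{c_t}^C}(1-t\ell)\,d\PP_0.
\end{equation}
The set $U_{c_t}$ attains this bound. Indeed, $N(U_{c_t})\subset V_{c_t}^C$, and the second term of \eqref{eq:p1} vanishes on $U_{c_t}$, so $\PP_1(U_{c_t})=\int_{V_{c_t}^C}\ell\,d\PP_0$.

Every minimizer thus gives equality in \eqref{eq:certificate}, which forces $N(U)=V_{c_t}^C$ almost everywhere. Both sets are open, so their closures agree. By Lemma~\ref{lem:reduce}, $\phi$ is consistent for every $t$, with error region $\ov{V_{c_t}^C}$.

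Let $\mathbf e=(0,1)$. For $t<1$ the error region is $\{|z|\geq g_0(|\xi|)+|c_t|\}$, which has two components, containing $\mathbf e$ and $-\mathbf e$. For $t\geq1$ it contains the whole axis. So there is a merge at $t=1$.

The core at $t=1$ is a closed subset of $U_0$ of full measure, and hence equals $U_0$. We have $u_0(0)=1$ and $u_0(\alpha)\geq1+g_0(\alpha)>1$ for $\alpha>0$. So the only pinch is $\pm\mathbf e$, and it is simple because $\pm2\mathbf e\in U_0$. By \eqref{eq:p1}, both contrasts equal $j(0)=\Lambda$.
\end{proof}

\section{Conclusion}

In dimensions up to three, two components of the error region can merge only at a problem for which convex adversarial training is inconsistent. In higher dimensions this remains true at small radii, and for simple pinches it remains true exactly up to the contrast $C_n^n$. We have not determined what happens at the threshold itself, and for pinches that are not simple we obtain only the non-explicit bound $\Lambda_0(d)>1$. Our consistent merges use densities that are only shown to be continuous, and it would be interesting to exhibit one for a Gaussian mixture. The blow-up relies on the curvature of the Euclidean ball, so the critical dimension may be different for $\ell_\infty$ attacks.

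\appendix

\section{Parabolic Rescaling at a Pinch--- Proof of Theorem~\ref{thm:blowup}}\label{app:blowup}

Normalize so that $2\e=1$ and $x_\pm=\pm\mathbf e$, where $\mathbf e=(0,1)\in\R^n\times\R$. This does not change the contrasts. Let $U$ be the minimizer, $U_+$ the cluster of $\mathbf e$, and $U_-=U\setminus U_+$. These sets are closed and at least $2$ apart, so $N(U_+)$ and $N(U_-)$ are disjoint. We describe each construction for $U_+$ and drop the subscript from $w_+$, $\kappa_+$ and $\psi_+$. The construction for $U_-$ is its mirror image.

For $\lambda>0$, use the coordinates
\[
x_\lambda(X,Z)=\big(\lambda X,\ 1+\lambda^2(Z-|X|^2/2)\big),\qquad y_\lambda(Y,T)=\big(\lambda Y,\ \lambda^2(|Y|^2/2-T)\big).
\]
Both maps are diffeomorphisms of $\R^d$ that multiply volume by $\lambda^{n+2}$, and
\begin{equation}\label{eq:dist}
|x_\lambda-y_\lambda|^2=1+2\lambda^2(Z+T-X\cdot Y)+\lambda^4\big(Z+T-|X|^2/2-|Y|^2/2\big)^2.
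\end{equation}
Fix a sequence $\lambda\to0$ along which $x_\lambda^{-1}(U_+)$ converges to a closed set $K\ni(0,0)$, and along which the analogous sets for $U_-$ also converge.

\paragraph{Step 1: the limiting gap.} Let $x\in U_+$. Since $|x+\mathbf e|\geq2$, the parallelogram law gives
\begin{equation}\label{eq:parallelogram}
|x-\mathbf e|^2\leq2(|x|^2-1).
\end{equation}
In the limit this says that $Z\geq|X|^2/4$ on $K$. So
\[
w(Y)=\max_{(X,Z)\in K}(X\cdot Y-Z)
\]
is well defined and convex, with $0\leq w\leq|Y|^2$. Moreover, $Z\geq w^*(X)$ on $K$.

Suppose that $x\in U_+$ is within distance $1$ of $y=y_\lambda(Y,T)$, with $(Y,T)$ bounded. Then $|x|^2-1\leq2x\cdot y\leq C\lambda|x-\mathbf e|+C\lambda^2$. By \eqref{eq:parallelogram}, both $|x-\mathbf e|^2$ and $|x|^2-1$ are $O(\lambda^2)$. Hence $x_\lambda^{-1}(x)$ is bounded.

Together with \eqref{eq:dist}, this shows that a fixed $(Y,T)$ eventually satisfies $y_\lambda(Y,T)\in N(U_+)$ if $T<w_+(Y)$, and eventually fails to if $T>w_+(Y)$. Reflection in the last coordinate replaces $T$ by $|Y|^2-T$. So the same statements hold for $N(U_-)$, with the conditions $T>|Y|^2-w_-(Y)$ and $T<|Y|^2-w_-(Y)$. Since $N(U_+)$ and $N(U_-)$ are disjoint, $w_++w_-\leq|Y|^2$.

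\paragraph{Step 2: removing points.} Fix a compact $F\subset\R^n$ and $s>0$, and let
\[
D=\{(Y,T):Y\in F,\ w(Y)-s\leq T\leq w(Y)\}.
\]
Remove from $U$ the points of $U_+$ at distance less than $1$ from $y_\lambda(D)$. This removes $y_\lambda(D)\cap N(U_+)$ from $N(U)$. So $\PP_0(N(U))$ drops by at least $\lambda^{n+2}(p_0(0)\,s|F|+o(1))$.

By Step~1, the removed points have bounded coordinates. By \eqref{eq:dist}, each accumulation point $(X,Z)\in K$ of these coordinates satisfies $Z+w(Y)-s\leq X\cdot Y$ for some $Y\in F$. Thus $w^*(X)\leq Z\leq w^*(X)+s$, and $X$ lies in the compact set
\[
F_s=\{X:w^*(X)+w(Y)-X\cdot Y\leq s\text{ for some }Y\in F\}.
\]
So $\PP_1(U)$ drops by at most $\lambda^{n+2}(p_1(\mathbf e)\,s|F_s|+o(1))$. Minimality gives $\kappa^n|F|\leq|F_s|$. As $s\downarrow0$, the sets $F_s$ decrease to $\partial w(F)$, which proves II).

\paragraph{Step 3: quadratic growth.} Let $Y_0\neq0$ and $h>w(Y_0)$. Then $0\leq w\leq h$ on the convex hull of $\ov{B_{\sqrt h}}$ and $Y_0$. This hull contains a cone of height $|Y_0|$ over an $(n-1)$-ball of radius $\sqrt h$. It therefore contains an ellipsoid $Y_1+\mathcal E$, where $\mathcal E$ is centered and $|\mathcal E|$ is a dimensional constant times $|Y_0|h^{(n-1)/2}$.

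If $X$ is a subgradient at a point of $Y_1+\mathcal E/2$, then $X\cdot V\leq h$ for all $V\in\mathcal E/2$. The set of such $X$ has volume at most $(2h)^n\omega_n^2/|\mathcal E|$. Property II) gives $\kappa^n|\mathcal E|^2\leq(4h)^n\omega_n^2$, that is, $h\geq\beta_n\kappa^n|Y_0|^2$. This completes the proof of I).

\paragraph{Step 4: adding points.} Let $K'=\{X:(X,w^*(X))\in K\}$. Where $w$ is differentiable, the maximizer defining $w(Y)$ is $(\nabla w(Y),w^*(\nabla w(Y)))$, so $\nabla w(Y)\in K'$. Applying II) to compact sets of differentiability points gives $\kappa^n|\{\nabla w\in F\}|\leq|F\cap K'|$ for Borel $F$. Hence
\begin{equation}\label{eq:push}
\int\psi(\nabla w)\,dY\leq\kappa^{-n}\int_{K'}\psi\,dX.
\end{equation}
Let $G$ be a compact subset of $\{(X,Z):X\in K',\ w^*(X)-\psi(X)\leq Z<w^*(X)\}$. It is disjoint from $K$, so $x_\lambda(G)$ is disjoint from $U$ for small $\lambda$. We claim that adding $x_\lambda(G)$ to $U$ has only a local effect:
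\begin{equation}\label{eq:local}
y_\lambda^{-1}\big(N(x_\lambda(G))\setminus N(U)\big)\text{ remains bounded as }\lambda\to0.
\end{equation}

To see this, take points $y=(\lambda Y,\zeta)\notin N(U)$ and $x=x_\lambda(X,Z)$ with $|y-x|<1$, along a subsequence for which $(X,Z)\to(\bar X,\bar Z)$ in $G$. Then $\zeta$ is bounded, and
\[
|y-x|^2=(\zeta-1)^2+\lambda^2\big[|Y-X|^2-(\zeta-1)(2Z-|X|^2)\big]+O(\lambda^4).
\]
Every point of $K$ is a limit of points $(X',Z')\in x_\lambda^{-1}(U_+)$. These satisfy $|y-x_\lambda(X',Z')|\geq1$, so
\begin{equation}\label{eq:compare}
0<|Y-X'|^2-|Y-X|^2-(\zeta-1)\big(2Z'-2Z-|X'|^2+|X|^2\big)+O(\lambda^2).
\end{equation}
Suppose that $|Y|\to\infty$ and $Y/|Y|\to\theta$. Dividing \eqref{eq:compare} by $|Y|$ gives $\theta\cdot X'\leq\theta\cdot\bar X$ for all $(X',Z')\in K$. Since $Z'\geq0$ on $K$, we get $w(r\theta)\leq r\,\theta\cdot\bar X$ for all $r>0$, contradicting Step~3. So $Y$ is bounded.

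The inequalities $|y-x|<1\leq|y-\mathbf e|$ now give $(\zeta-1)^2=1+O(\lambda^2)$. If $\zeta\to2$ along a subsequence, let $(X',Z')\to(\bar X,w^*(\bar X))\in K$ in \eqref{eq:compare}. This yields $w^*(\bar X)\leq\bar Z$, contrary to the choice of $G$. Hence $\zeta=O(\lambda^2)$, which proves \eqref{eq:local}.

Now add such sets $G_\pm$ on both sides. Then $\PP_1(U)$ grows by $\lambda^{n+2}(\sum_\pm p_1(\pm\mathbf e)|G_\pm|+o(1))$. By Step~1 and \eqref{eq:dist}, a pair $(Y,T)$ that is newly covered by $N(U)$ for infinitely many $\lambda$ satisfies
\[
w_+\leq T\leq|Y|^2-w_-,\qquad\text{and either }T\leq w_+^{\psi_+}\text{ or }T\geq|Y|^2-w_-^{\psi_-}.
\]
For fixed $Y$, these values of $T$ have total length
\[
\min\Big(\sum_\pm(w_\pm^{\psi_\pm}-w_\pm),\ |Y|^2-w_+-w_-\Big)=\sum_\pm(w_\pm^{\psi_\pm}-w_\pm)-\big(w_+^{\psi_+}+w_-^{\psi_-}-|Y|^2\big)_+.
\]
By \eqref{eq:local}, the reverse Fatou lemma applies to the growth of $\PP_0(N(U))$. Using minimality of $U$, and then letting $G_\pm$ exhaust the permitted sets, we obtain
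\begin{equation}\label{eq:add}
\sum_\pm\kappa_\pm^{-n}\int_{K'_\pm}\psi_\pm\,dX\leq\sum_\pm\int(w_\pm^{\psi_\pm}-w_\pm)\,dY-\int\big(w_+^{\psi_+}+w_-^{\psi_-}-|Y|^2\big)_+dY.
\end{equation}
Together with \eqref{eq:push}, this proves III).

\paragraph{Step 5: simple pinches.} In the proof of \eqref{eq:add}, the restriction $X\in K'$ served only to exclude $\zeta\to2$, that is, $y\to2\mathbf e$. For a simple pinch this is impossible anyway, because $2\mathbf e$ lies in the open set $N(U)$. So \eqref{eq:add} holds with $\R^n$ in place of $K'_\pm$. Taking $\psi_-=0$ and $\psi_+=s\psi$ with $0<s\leq1$ gives
\[
\kappa^{-n}\int\psi\,dX\leq\int\frac{w^{s\psi}-w}{s}\,dY.
\]
The integrand vanishes outside a fixed ball. It is at most $\psi(X_s)$, where $X_s$ is a maximizer defining $w^{s\psi}(Y)$, and $X_s\to\nabla w(Y)$ almost everywhere as $s\downarrow0$. So $\kappa^{-n}\int\psi\leq\int\psi(\nabla w)$, and \eqref{eq:push} gives equality. It follows that
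\[
|\partial w^*(F)|=|\{\nabla w\in F\}|=\kappa^{-n}|F|
\]
for every Borel $F$. By Theorem~\ref{thm:JCP}, $w^*$ is a quadratic polynomial. Since $w^*\geq0=w^*(0)$, it is a quadratic form, and IV) follows. \qed

\section{A Radial Competitor--- Proof of Lemma~\ref{lem:quad}}\label{app:radial}

We need two integrals. First,
\begin{equation}\label{eq:area}
\int_0^\infty\big[(r^n+1)^{1/n}-r\big]dr=\int_0^\infty\big[r-(r^n-1)_+^{1/n}\big]dr=C_n/2.
\end{equation}
Both integrals equal the area in the first quadrant between the diagonal and the curve $v^n-r^n=1$. Replacing $1$ by $b^n$ multiplies the first by $b^2$, and differentiating at $b=1$ gives its value. Second, let
\[
I=\int_0^\infty r^n\big[2r-(r^n+1)^{1/n}-(r^n-1)_+^{1/n}\big]dr.
\]
The bracket is $O(r^{1-2n})$, so $I$ converges. Replacing $1$ by $b^n$ multiplies $I$ by $b^{n+2}$. Differentiate at $b=1$, write $r^n=(r^n\mp1)\pm1$, and use \eqref{eq:Cn} and \eqref{eq:area}. This gives
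\begin{equation}\label{eq:I}
(n+2)I=\int_0^\infty r^n\big[\mathbf 1_{r>1}(r^n-1)^{\frac1n-1}-(r^n+1)^{\frac1n-1}\big]dr=-C_n+2C_n=C_n.
\end{equation}

Let $w$ be one of the two quadratic forms, with $\det D^2w=\kappa^n$, and put $h=\kappa C_n/2$. We claim that for every $\delta\in(0,h)$ there is an admissible $\psi$ with
\begin{equation}\label{eq:claim}
\psi(0)=h-\delta,\qquad\Cost(w,\psi)\leq\frac{2\omega_n}{n+2}\,h.
\end{equation}
The claim is invariant under linear changes of variable with determinant one, so assume $w=\kappa|Y|^2/2$. Consider the radial convex function
\[
W(Y)=h+\kappa\int_0^{|Y|}(s^n-1)_+^{1/n}ds,\qquad\text{for which}\qquad W^*(\kappa Y)=-h+\kappa\int_0^{|Y|}(s^n+1)^{1/n}ds.
\]
By \eqref{eq:area}, the functions $\Phi(Y)=(W-w)(Y)$ and $\Psi(Y)=(w^*-W^*)(\kappa Y)$ decrease radially from $h$ to $0$. Fenchel's inequality gives $\Phi\geq\Psi$.

Take $\psi=(w^*-W^*-\delta)_+$, which is continuous and compactly supported. Then $w^*-\psi=\min(w^*,W^*+\delta)$, so $w^\psi=\max(w,W-\delta)$. Therefore
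\[
\Cost(w,\psi)=\int\big[(\Phi-\delta)_+-(\Psi-\delta)_+\big]dY\leq\int(\Phi-\Psi)\,dY=\omega_n\kappa I.
\]
The last step is a radial integration by parts, with no boundary term because $\Phi-\Psi=O(|Y|^{2-2n})$. By \eqref{eq:I}, this proves \eqref{eq:claim}.

Apply \eqref{eq:claim} to both forms, and let $H=h_++h_-=C_n(\kappa_++\kappa_-)/2$. Since $w_\pm^{\psi_\pm}\geq h_\pm-\delta$, letting $\delta\downarrow0$ in \eqref{eq:stable} gives
\[
\frac{2\omega_n}{n+2}H^{n/2+1}=\int(H-|Y|^2)_+dY\leq\frac{2\omega_n}{n+2}H.
\]
Hence $H\leq1$. \qed

\end{document}
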